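# On the Number of Data Points Needed to Find the Least Number of Features by L1-Norm Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Support Feature Machine (SFM) searches for a sparsest separating hyperplane by minimising a one-norm. Klement and Martinetz gave a necessary condition for this to work and argued heuristically that the SFM meets it more often than the L1-SVM. We determine when it works. In a Gaussian scenario with $k\to\infty$ equally relevant features out of $d\ge 2k$, the probability that the one-norm and zero-norm solutions coincide on the relevant features jumps from zero to one at an explicit number of data points. For standard Gaussian inputs this number is $\max\{3\pi k\ln d,\ \pi k^{3/2}/\sqrt3\}$. For the L1-SVM the probability tends to zero, whatever the number of data points.

**Keywords:** Support feature machine, L1-SVM, feature selection, zero-norm minimisation, sharp threshold.

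## 1 Introduction

When only a few of many measured features carry information about a class label, a natural goal is a separating hyperplane that uses as few features as possible. This combinatorial problem is usually replaced by a linear programme. The method of Weston et al. [18] starts from the L1-SVM, which normalises the smallest margin. The Support Feature Machine [6,7] normalises the average margin.

Klement and Martinetz [8] derived a necessary condition for the one-norm solution to minimise the zero-norm. It involves the unknown sparsest solution and its active data points. Treating these points as independent, they made it plausible that the SFM is the better method, and they noted that this is not a proof.

Related questions have since been studied in one-bit compressed sensing. Plan and Vershynin [11] showed that the linear programme of the SFM approximates a sparse direction from $O(k\ln^2(d/k))$ Gaussian measurements. For the L1-SVM, Zhao and Xu [19] characterised uniqueness and gave deterministic conditions for sign recovery, and Stojanovic et al. [13] proved tight bounds on the prediction error. Exact feature selection has been analysed for the Lasso [10,16] and from an information-theoretic viewpoint [12]. Error bounds for consistent sparse hyperplanes [5] show that, up to logarithmic factors, $k^{3/2}$ points suffice for zero-norm minimisation to find $k$ equally relevant features. To our knowledge, no sharp threshold was known for the SFM or for the zero-norm problem it approximates.

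We prove both thresholds. Our main result (Theorem 4) is that the two solutions coincide on the relevant features above, and not below,

$$n^*=\max\left\{\frac{6}{m^2}\,k\ln d,\ \ \frac{\sqrt{2\pi/3}}{f_0}\,k^{3/2},\ \ \Gamma\,k\ln d\right\}$$

data points. Here $m$ is the mean of the margin, $f_0$ is its density at zero, and $\Gamma$ is given by (4). Each term marks a different obstacle. Below the first, the linear programme selects the wrong features. Below the second, a relevant feature can be dropped. Below the third, a group of relevant features can be replaced by a smaller group of irrelevant ones.

Section 2 recalls the two methods and Section 3 describes the data. In Section 4 we compute the exact probability that the SFM selects the relevant features, derive the thresholds, and prove that the L1-SVM fails.

## 2 Zero-Norm Minimisation and Its Relaxations

For data $x_i\in\mathbb R^d$ with labels $y_i=\pm1$, put $z_i=y_ix_i$, $Z=(z_1,\dots,z_n)$ and $\bar z=Z\mathbf 1/n$. We write $Z_T$ for the rows of $Z$ in a feature set $T$. A *separator* is a vector $w\neq0$ with $Z^{\mathsf T}w\ge0$. It is *sparsest* if it has the least possible number of non-zero entries. A set $T$ *separates* if it contains the support of a separator. The two relaxations are

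$$\text{SFM:}\quad\text{minimise }\|w\|_1\quad\text{subject to}\quad Z^{\mathsf T}w\ge0,\quad\bar z^{\mathsf T}w=1,\tag{1}$$

$$\text{L1-SVM:}\quad\text{minimise }\|w\|_1\quad\text{subject to}\quad Z^{\mathsf T}w\ge\mathbf 1.\tag{2}$$

The full algorithms rescale each feature by its current weight and repeat. As in [8], we study the first round. If it returns a sparsest separator, later rounds can neither add nor remove a feature.

## 3 The Artificial Scenario

Let $2\le k<d$. The relevant features are $S=\{1,\dots,k\}$, and $N$ denotes the others. The unit vector $\theta$ equals $k^{-1/2}$ on $S$ and zero on $N$. The $z_i$ are independent and identically distributed. The component of $z_i$ orthogonal to $\theta$ is standard Gaussian and independent of the *margin* $\xi_i=\theta^{\mathsf T}z_i>0$.

The law of the margin is fixed. It has mean $m$, a finite second moment, and a bounded density $f$ with $f_0=\lim_{t\downarrow0}f(t)>0$. Thus its distribution function satisfies $F(t)\ge c\min\{t,1\}$. Throughout, $c$ and $C$ are positive constants, $g$ is an independent standard normal variable, and $\Phi$ is its distribution function. Two cases are of particular interest.

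1. *Standard Gaussian inputs.* If $x_i\sim\mathcal N(0,I)$ and $y_i=\operatorname{sign}(\theta^{\mathsf T}x_i)$, the margin is half-normal and $m=f_0=\sqrt{2/\pi}$.
2. *Two Gaussian classes.* As in [8], let the features have unit variance and the relevant ones have mean $y\mu/\sqrt k$. We keep $\mu$ fixed and enforce separability by discarding the points misclassified by $\theta$. Then $f_0=\Phi'(\mu)/\Phi(\mu)$ and $m=\mu+f_0$.

A vector has the *correct signs* if it is positive on $S$ and zero on $N$. A programme *succeeds* if it has a minimiser that is a sparsest separator and has support $S$. The second requirement excludes trivial coincidences, such as those for $n=1$.

To state the thresholds, define for $0<x\le1$

$$\eta_x=\sqrt{1-x}\,\xi_1+\sqrt x\,g,\qquad\psi(x)=\inf_{a\ge0}\mathbb E[-\ln\Phi(a\eta_x)].\tag{3}$$

If a fraction $x<1$ of the relevant features is removed, the normalised sum of the others has the law of $\eta_x$. Put

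$$\kappa=f_0\sqrt{\frac3{2\pi}},\qquad\Gamma=\sup_{0<x\le1}\frac{x}{\psi(x)},\tag{4}$$

$$n_1=\frac{6k\ln d}{m^2},\qquad n_0=\max\left\{\frac{k^{3/2}}\kappa,\ \Gamma k\ln d\right\},\qquad n^*=\max\{n_0,n_1\}.$$

We have $0<\Gamma<\infty$, because $\ln2\ge\psi(x)\ge\ln2\cdot\mathbb P(\eta_x<0)\ge c\sqrt x$. For standard Gaussian inputs, $\mathbb P(\eta_x<0)=\arcsin(\sqrt x)/\pi\ge x/\pi$. In that case $\Gamma\le\pi/\ln2<3\pi$, and so

$$n^*=\max\{3\pi k\ln d,\ \pi k^{3/2}/\sqrt3\}.$$

## 4 Optimality of the Support Feature Machine

We first collect some tools and derive an exact optimality condition. We then treat the one-norm and the zero-norm separately and combine the results. The comparison with the L1-SVM comes last. We write $\|\cdot\|$ for the Euclidean or operator norm, and "w.h.p." for "with probability tending to one".

### 4.1 Preliminaries

We identify vectors supported on $S$ with elements of $\mathbb R^k$. Let the columns of $B\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of $\theta^\perp$. Then

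$$Z_S=\theta\xi^{\mathsf T}+BG,\qquad Z_S^{\mathsf T}(\theta+Bh)=\xi+G^{\mathsf T}h,$$

where $\xi=(\xi_1,\dots,\xi_n)^{\mathsf T}$, $G$ and $Z_N$ are independent, and $G$ and $Z_N$ are standard Gaussian matrices. We use two elementary facts.

1. The data are almost surely in general position on every feature set. Hence a separator supported on $T$ has at most $|T|-1$ active constraints, and their columns in $Z_T$ are linearly independent. A small perturbation within $T$ makes all constraints strict. In particular, (1) and (2) relax the same zero-norm problem.
2. A sparsest separator with support $S$ has the correct signs. Otherwise the segment joining it to $\theta$ would contain a sparser separator.

We also use the bound of Blumer et al. [1]. For $n\ge k$ independent copies $z_i$ of a random vector $z\in\mathbb R^k$,

$$\mathbb P\big(\exists w:\ z_i^{\mathsf T}w\ge0\ \forall i,\ \ \mathbb P_z(z^{\mathsf T}w<0)>\delta\big)\le2(2en/k)^k\,2^{-\delta n/2}.\tag{5}$$

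The first lemma is a form of Gordon's comparison theorem [3].

**Lemma 1.** *Let $G\in\mathbb R^{p\times n}$ and $\mathbf g\in\mathbb R^n$ be standard Gaussian, and let $\chi_p$ be an independent chi variable with $p$ degrees of freedom. For compact $U\subset\mathbb R^n$,*

$$\mathbb P(U\cap\ker G\ne\emptyset)\le2\,\mathbb P(\exists u\in U:\ \mathbf g^{\mathsf T}u\ge\chi_p\|u\|).$$

*If $U$ is also convex, then*

$$\mathbb P(U\cap\ker G=\emptyset)\le2\,\mathbb P(\forall u\in U:\ \mathbf g^{\mathsf T}u<\chi_p\|u\|).$$

*Proof.* We may assume $U\ne\emptyset$. For compact $V$ and an independent standard Gaussian $\mathbf g'\in\mathbb R^p$, put

$$X=\min_{u\in U}\max_{v\in V}v^{\mathsf T}Gu,\qquad X'=\min_{u\in U}\max_{v\in V}\big(\|u\|\,v^{\mathsf T}\mathbf g'-\|v\|\,\mathbf g^{\mathsf T}u\big).$$

The Gaussian min-max theorem [14] states that $\mathbb P(X<t)\le2\mathbb P(X'\le t)$, and that $\mathbb P(X>t)\le2\mathbb P(X'\ge t)$ if both sets are convex. If $V$ is the unit ball, then $X=\min_U\|Gu\|$ and $X'=\min_U(\|\mathbf g'\|\|u\|-\mathbf g^{\mathsf T}u)_+$. Let $t\downarrow0$. □

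**Lemma 2.** *Let $Y=(g-\xi_1/r)_+$ and $\beta=f_0/(3\sqrt{2\pi})$. As $r\downarrow0$,*

$$\mathbb EY^2\sim2\beta r,\qquad\mathbb E[Y\xi_1/r]\sim\beta r,$$

*and the means of $Y$, $(Y\xi_1/r)^2$ and $Y^4e^{Y^2/4}$ are $O(r)$. For every $\tau>0$ there is $c>0$ such that, for all small $r$ and all $n$, independent copies of $Y$ satisfy*

$$\mathbb P\Big(\Big|\sum_{i=1}^nY_i^2-2\beta nr\Big|>\tau nr\Big)\le2e^{-cnr}.$$

*Proof.* Substituting $\xi_1=rs$ turns each mean into $r\,\mathbb E\int_0^{g_+}(\cdots)f(rs)\,ds$. The claims on the means follow by dominated convergence, using

$$\int_0^a(a-s)^2ds=\frac{a^3}3,\qquad\int_0^a(a-s)s\,ds=\frac{a^3}6,\qquad\mathbb Eg_+^3=\frac2{\sqrt{2\pi}}.$$

They imply $\ln\mathbb Ee^{\lambda Y^2}\le\lambda\mathbb EY^2+C\lambda^2r$ for $|\lambda|\le1/4$. Chernoff's bound completes the proof. □

### 4.2 Optimality Condition

Following the primal-dual witness method [16], we construct multipliers from the relevant features alone. Consider the programme

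$$\text{minimise }\xi^{\mathsf T}u\quad\text{subject to}\quad u\ge\mathbf 1,\quad Gu=0.\tag{6}$$

Its cost vector is positive, has a density, and is independent of the constraints. So if (6) is feasible, it almost surely has a unique solution $u$. Duality gives a vector $h$ with

$$\xi+G^{\mathsf T}h\ge0,\qquad(u-\mathbf 1)^{\mathsf T}(\xi+G^{\mathsf T}h)=0.\tag{7}$$

Almost surely, feasibility requires $n\ge k$, and then $G\mathbf 1$ is not in the span of any $k-2$ columns of $G$. Thus at least $k-1$ entries of $u$ exceed one, and (7) determines $h$ uniquely. Let $\mathcal E$ be the event that (6) is feasible and $\theta+Bh$ is positive on $S$.

**Theorem 1.** *Almost surely, (1) has a minimiser with the correct signs if and only if $\mathcal E$ holds and*

$$\|\alpha\|_\infty<1,\qquad\text{where }\alpha=\frac{\sqrt k\,Z_Nu}{\xi^{\mathsf T}u}.$$

*The minimiser is then unique. The probability of this event is*

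$$\mathbb E\Big[\mathbb 1_{\mathcal E}\,\big(2\Phi(s)-1\big)^{d-k}\Big],\qquad s=\frac{\xi^{\mathsf T}u}{\sqrt k\,\|u\|}.\tag{8}$$

*Proof.* A feasible $w$ is optimal if and only if some subgradient $v$ of the one-norm at $w$ has the form $v=Z\lambda+\nu\bar z$ with $\lambda\ge0$ and $\lambda^{\mathsf T}Z^{\mathsf T}w=0$. Multiplying by $w$ gives $\nu=\|w\|_1>0$. With $u'=\mathbf 1+n\lambda/\nu$ and $\gamma=n/\nu$, the conditions become

$$u'\ge\mathbf 1,\qquad Zu'=\gamma v,\qquad(u'-\mathbf 1)^{\mathsf T}Z^{\mathsf T}w=0.\tag{9}$$

Suppose that $w$ has the correct signs. Then $v_S=\sqrt k\,\theta$, so $Gu'=0$ and $\gamma=\xi^{\mathsf T}u'/\sqrt k$. Moreover, $w$ is a positive multiple of some $\theta+Bh'$, and $(u',h')$ satisfies (7). Hence $(u',h')=(u,h)$, the event $\mathcal E$ holds, and $\alpha=v_N$ has entries in $[-1,1]$.

Conversely, suppose that $\mathcal E$ holds and $\|\alpha\|_\infty<1$. Then $u$ certifies through (9) that the feasible multiple of $\theta+Bh$ is optimal. The same multipliers certify every minimiser. So every minimiser vanishes on $N$, is non-negative on $S$, and is a positive multiple of some $\theta+Bh'$ with $h'$ satisfying (7). This gives uniqueness.

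Finally, given $Z_S$, the entries of $\alpha$ are independent with law $\mathcal N(0,s^{-2})$. Hence $\|\alpha\|_\infty=1$ has probability zero, and (8) follows. □

If the sparsest separators have support $S$, then $\alpha$ is the vector in the necessary condition of [8]. Sufficiency is only linear programming duality (compare [19]). The real tasks are to find the size of $s$ and to decide when $S$ is sparsest.

### 4.3 Threshold for the One-Norm

**Lemma 3.** *If $k\to\infty$ and $n/k\to\infty$, then (6) is feasible w.h.p., and in probability*

$$\xi^{\mathsf T}u/n\to m,\qquad\|u\|^2/n\to3.$$

*Proof.* Put $r=k/(3\beta n)$ and $y=(\mathbf g-\xi/r)_+$. By Lemma 2 and the inequalities of Markov and Chebyshev,

$$\|y\|^2=\big(\tfrac23+o_P(1)\big)k,\qquad\xi^{\mathsf T}y/r=\big(\tfrac13+o_P(1)\big)k,\qquad\mathbf 1^{\mathsf T}y=O_P(k).$$

Thus $\mathbf g^{\mathsf T}y=\|y\|^2+\xi^{\mathsf T}y/r=(1+o_P(1))k$. Also, $\mathbf g^{\mathsf T}\mathbf 1=O_P(\sqrt n)$ and $\chi_{k-1}=(1+o_P(1))\sqrt k$. Fix a small $\tau>0$. We apply Lemma 1, conditionally on $\xi$, to the compact convex set

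$$U=\Big\{v\ge\mathbf 1:\ \xi^{\mathsf T}(v-\mathbf 1)\le(1+2\tau)\,r\sqrt{nk/3}\Big\}.$$

The point $v=\mathbf 1+(1+\tau)\sqrt{3n/k}\,y$ lies in $U$ w.h.p., and

$$\mathbf g^{\mathsf T}v=(1+\tau+o_P(1))\sqrt{3nk},\qquad\|v\|^2=\big(1+2(1+\tau)^2+o_P(1)\big)n.$$

Since $3(1+\tau)^2>1+2(1+\tau)^2$, Lemma 1 shows that $U$ meets $\ker G$ w.h.p. Then (6) is feasible and its solution $u$ lies in $U$. As $r\sqrt{nk}=o(n)$, the first limit follows.

For any $v\in U$, define $\varphi\in[0,\pi/2)$ by $\cos\varphi=\sqrt n/\|v\|$. Because $v\ge\mathbf 1$, we have $\|v-\mathbf 1\|\le\|v\|\sin\varphi$ and

$$\mathbf g^{\mathsf T}v\le\mathbf g^{\mathsf T}\mathbf 1+\|y\|\,\|v-\mathbf 1\|+\xi^{\mathsf T}(v-\mathbf 1)/r.$$

Put $\varphi_0=\arccos(1/\sqrt3)$. Then, uniformly on $U$,

$$\frac{\mathbf g^{\mathsf T}v}{\sqrt k\,\|v\|}\le\sqrt{\tfrac23}\sin\varphi+\sqrt{\tfrac13}\cos\varphi+2\tau+o_P(1)=\cos(\varphi-\varphi_0)+2\tau+o_P(1).$$

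By Lemma 1, w.h.p. $\ker G$ misses the compact set $\{v\in U:\cos(\varphi-\varphi_0)\le1-3\tau\}$. Since $\tau$ is arbitrary, the angle belonging to $u$ tends to $\varphi_0$. This is the second limit. □

Consequently, the entries of $\alpha$ have conditional variance asymptotic to $3k/(m^2n)$. The independence heuristic of [8] gives $k/(m^2n)$. The $k-1$ active points, although a vanishing fraction of the data, contribute two thirds of the variance.

**Theorem 2.** *Let $k\to\infty$ and $d\ge2k$, and fix $0<\varepsilon<1/2$. If $n\ge(1+\varepsilon)n_1$, then w.h.p. the minimiser of (1) is unique and has the correct signs. If $n\le(1-\varepsilon)n_1$, then w.h.p. no minimiser has the correct signs.*

*Proof.* Since $d/2\le d-k\le d$, the factor $(2\Phi(s)-1)^{d-k}$ tends to one if $s^2\ge(2+\varepsilon)\ln d$, and to zero if $s^2\le(2-\varepsilon)\ln d$. If $n/k\to\infty$, Lemma 3 gives

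$$s^2=(1+o_P(1))\frac{m^2n}{3k}=(2+o_P(1))\frac n{n_1}\ln d.$$

If $n/k$ is bounded, then $s\le\|\xi\|/\sqrt k=O_P(1)$. By passing to subsequences, the second claim follows from (8).

For the first claim it remains to show that $\mathcal E$ holds w.h.p. By (7), the vector $\theta+Bh$ is a separator. It misclassifies a new point with probability

$$\mathbb P(\xi_{n+1}+\|h\|g<0\mid h)\ge\Phi(-1)F(\|h\|)\ge c\min\{\|h\|,1\}.$$

Since $n/k\ge c\ln k$, inequality (5) gives, w.h.p.,

$$\|h\|\le C\,\frac kn\ln\frac nk=o\big((\ln k)^{-1/2}\big).$$

Replacing $G$ by $OG$ for an orthogonal matrix $O$ preserves feasibility and replaces $h$ by $Oh$. So the direction of $h$ is uniformly distributed. The rows of $B$ have norm at most one, and a union bound over spherical caps gives

$$\|Bh\|_\infty=O_P\big(\|h\|\sqrt{(\ln k)/k}\big)=o_P(k^{-1/2}).$$

Hence $\theta+Bh$ is positive on $S$ w.h.p. □

### 4.4 Threshold for the Zero-Norm

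We begin with a single feature set that misses few relevant features. The reduction to a minimum over one scalar is that of Candès and Sur [2], who studied a number of features proportional to $n$. Here we need a vanishing proportion and exponential error bounds.

**Lemma 4.** *For $0<\varepsilon<1/2$ there are $x_0,c,C>0$ with the following property. Let $T$ have $p+1\ge2$ elements, and let $x=|S\setminus T|/k\in(0,x_0]$.*

1. *If $\kappa n\sqrt x\ge(1+\varepsilon)p$, then $\mathbb P(T\text{ separates})\le Ce^{-cn\sqrt x}$.*
2. *If $\kappa n\sqrt x\le(1-\varepsilon)p$, then $\mathbb P(T\text{ does not separate})\le Ce^{-cn\sqrt x}$.*

*Proof.* Rotate $\mathbb R^T$ so that the first axis points along $\theta_T$. The first row of $Z_T$ becomes a vector $\eta$ of independent copies of $\eta_x$. The other rows form an independent standard Gaussian $p\times n$ matrix. By Gordan's alternative, $T$ separates if and only if the kernel of this matrix misses

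$$U=\{u\ge0:\ \mathbf 1^{\mathsf T}u=1,\ \eta^{\mathsf T}u=0\}.$$

The cone $\{u\ge0:\eta^{\mathsf T}u=0\}$ has polar $\mathbb R^n_-+\mathbb R\eta$. So the projection of $\mathbf g$ onto this cone has squared length

$$D=\min_{a\in\mathbb R}\|(\mathbf g-a\eta)_+\|^2.$$

Lemma 1 therefore gives

$$\mathbb P(T\text{ separates})\le2\mathbb P(D<\chi_p^2),\qquad\mathbb P(T\text{ does not separate})\le2\mathbb P(D\ge\chi_p^2).\tag{10}$$

Consider the convex function $H(b)=\|(\mathbf g-b\eta/\sqrt x)_+\|^2/(n\sqrt x)$. For $b>0$, the summands of the squared norm have the law of $(1+b^2)Y^2$, with $Y$ as in Lemma 2 and

$$r=\frac{\sqrt{1+b^2}}b\sqrt{\frac x{1-x}}.$$

Fix $b>0$ and a tolerance. For small $x$, except with probability $2e^{-cn\sqrt x}$, the value $H(b)$ is within this tolerance of

$$H_0(b)=2\beta(1+b^2)^{3/2}/b.$$

The function $H_0$ has the unique minimum $3\sqrt3\,\beta=\kappa$ at $b_0=1/\sqrt2$. Apply the estimate at $b_0$ and $b_0\pm\tau$, with a tolerance small enough that $H(b_0)<H(b_0\pm\tau)$. Convexity then gives

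$$2H(b_0)-\max_\pm H(b_0\pm\tau)\le\min_{\mathbb R}H\le H(b_0).$$

Choosing first $\tau$, then the tolerance, and then $x_0$ small enough, we obtain

$$\mathbb P\Big(|D-\kappa n\sqrt x|>\tfrac\varepsilon4\kappa n\sqrt x\Big)\le6e^{-cn\sqrt x}.$$

Both claims now follow from (10) and the chi-square bounds $\mathbb P(\chi_p^2\ge y)\le e^{-cy}$ for $y\ge(1+\varepsilon/2)p$ and $\mathbb P(\chi^2_p\le(1-\varepsilon/2)p)\le e^{-cp}$. □

Next we exclude the sets that miss many relevant features. To obtain the sharp constant, we condition on $Z_S$ before counting them.

**Lemma 5.** *Fix $0<\delta<1$ and $0<\varepsilon<1/2$. If $k\to\infty$ and $n\ge(1+\varepsilon)\Gamma k\ln d$, then w.h.p. no set $T$ with $|T|=k$ and $|S\setminus T|\ge\delta k$ separates.*

*Proof.* Let $w$ be a unit vector supported on such a set. Put $t=|S\setminus T|$, $x=t/k$ and $b=\|w_N\|$. Then $z_i^{\mathsf T}w=\zeta_i+bg_i$, where $\zeta=Z_S^{\mathsf T}w_S$ and the $g_i$ are independent standard normal variables, independent of $Z_S$. Each $\zeta_i$ has the law of

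$$\sqrt{1-b^2}\,\big(\rho\,\xi_1+\sqrt{1-\rho^2}\,g\big)\qquad\text{for some }\rho\text{ with }\rho^2\le1-x.$$

Let $\ell(y,b)=-\ln\mathbb P(y+bg\ge0)$. We claim that

$$\mathbb E\,\ell(\zeta_1,b)\ge\psi(x)\ge x/\Gamma\tag{11}$$

on the compact parameter set $\delta\le x\le1$, $\rho^2\le1-x$, $0\le b\le1$. For $b=0$ the mean is infinite. For $b>0$ we apply Jensen's inequality to the convex function $-\ln\Phi$. If $\rho\le0$, it gives the lower bound $\ln2\ge\psi(x)$. If $\rho>0$, then $\zeta_1/b$ has the law of $a\eta_x$, for some $a\ge0$, plus an independent centred Gaussian variable. Again (11) follows.

Now define

$$\ell_L(y,b)=\min\Big\{L,\ -\ln\mathbb E\exp\big(-L(y+bg)_-^2\big)\Big\}.$$

These functions are bounded and continuous, and they increase to $\ell$ as $L\to\infty$. The parameter sets on which $\mathbb E\ell_L(\zeta_1,b)>(1-\varepsilon/4)x/\Gamma$ are thus open and increasing, and by (11) they cover all parameters. By compactness, one value of $L$ works throughout. Fix it.

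W.h.p. $\|Z_T\|\le C\sqrt n$ for all sets with $|T|=k$. This follows from $\|Z_T\|\le\|\xi\|+\|G\|+\|Z_{T\setminus S}\|$, the Gaussian tail bound for operator norms, and $k\ln d\le n/\Gamma$.

Choose $0<\tau<1$ with $LC^2\tau^2\le\varepsilon\delta/(6\Gamma)$. Take a $\tau$-net of the unit sphere of $\mathbb R^k$ with at most $(3/\tau)^k$ points, and copy it to each $\mathbb R^T$ by listing $T$ in increasing order. If $T$ separates and $\|Z_T\|\le C\sqrt n$, some net point $w$ satisfies

$$\|(Z^{\mathsf T}w)_-\|^2\le C^2\tau^2n.\tag{12}$$

The triple $(w_S,b,x)$ depends only on $T\cap S$ and the original net point, so it takes at most $(6/\tau)^k$ values. Since $k=o(n)$, Hoeffding's inequality [4] shows that w.h.p. all of them satisfy

$$\sum_i\ell_L(\zeta_i,b)\ge(1-\varepsilon/3)\,nx/\Gamma.$$

Condition on such a matrix $Z_S$. By Markov's inequality, (12) has probability at most

$$\exp\Big(LC^2\tau^2n-\sum_i\ell_L(\zeta_i,b)\Big)\le e^{-(1-\varepsilon/2)nx/\Gamma}\le d^{-(1+\varepsilon/4)t}.$$

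For each $t$ there are at most $(6/\tau)^kd^t$ pairs $(T,w)$. The total probability is at most $k(6/\tau)^kd^{-\varepsilon\delta k/4}$, which tends to zero. □

For the converse we must build a separator from irrelevant features. We use the codebook of a sparse regression code, whose covering properties for Euclidean balls were established in [15]. Hypercontractivity lets us treat an arbitrary target set.

**Lemma 6.** *Let $X_{j,l}$, for $j\le t$ and $l\le M$, be independent standard Gaussian vectors in $\mathbb R^n$. For $J\in\{1,\dots,M\}^t$ put $V_J=t^{-1/2}\sum_jX_{j,J_j}$. If a Borel set $A$ has Gaussian measure $p\ge M^{-(1-\varepsilon)t}$, where $0<\varepsilon<1$, then*

$$\mathbb P(\text{no }V_J\text{ lies in }A)\le(1+M^{-\varepsilon^3})^t-1.$$

*Proof.* Let $W$ count the $J$ with $V_J\in A$. Put $V=V_{(1,\dots,1)}$, and let $Q$ be the law conditional on $V\in A$. By symmetry,

$$\mathbb P(W>0)=\sum_J\mathbb E[1/W;\ V_J\in A]=M^tp\,\mathbb E_Q[1/W].$$

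For $I\subset\{1,\dots,t\}$ let $L_I=\mathbb P(V\in A\mid X_{j,1},\,j\in I)/p$. Sorting the $J$ by the set $I=\{j:J_j=1\}$ gives

$$\mathbb E_Q[W\mid X_{1,1},\dots,X_{t,1}]\le M^tp\,(1+R),\qquad R=\sum_{I\ne\emptyset}M^{-|I|}L_I.$$

By Jensen's inequality,

$$\mathbb P(W=0)\le\mathbb E_Q\frac R{1+R}\le\mathbb E_QR^\varepsilon\le\sum_{I\ne\emptyset}M^{-\varepsilon|I|}\,\mathbb EL_I^{1+\varepsilon}.$$

Nelson's theorem [9] states that $\|\mathbb E[\phi(V)\mid V']\|_{L^{1+\varepsilon}}\le\|\phi(V)\|_{L^{1+q\varepsilon}}$ for jointly Gaussian standard vectors with cross-covariance $\sqrt q$ times the identity. Apply it with $V'=|I|^{-1/2}\sum_{j\in I}X_{j,1}$, $q=|I|/t$ and $\phi=\mathbb 1_A/p$. This gives

$$\mathbb EL_I^{1+\varepsilon}\le p^{-q\varepsilon(1+\varepsilon)}\le M^{\varepsilon(1-\varepsilon^2)|I|}.$$

Summing over $I$ proves the claim. □

**Theorem 3.** *Let $k\to\infty$ and $d\ge2k$, and fix $0<\varepsilon<1/2$. If $n\ge(1+\varepsilon)n_0$, then w.h.p. every sparsest separator has support $S$. If $n\le(1-\varepsilon)n_0$, then w.h.p. some set of fewer than $k$ features separates.*

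*Proof.* Let $n\ge(1+\varepsilon)n_0$. Since $S$ separates, it suffices to exclude all sets $T\ne S$ of size $k$. At most $d^{2t}$ of them miss exactly $t$ relevant features. If $x=t/k\le\delta$, then

$$\kappa n\sqrt x\ge(1+\varepsilon)k\qquad\text{and}\qquad n\sqrt x\ge\Gamma\delta^{-1/2}\,t\ln d.$$

With the constants of Lemma 4, choose $\delta\le x_0$ so small that $c\,\Gamma\delta^{-1/2}\ge3$. The probability that some set with $1\le t\le\delta k$ separates is then at most $C\sum_{t\ge1}d^{-t}\to0$. Lemma 5 excludes the remaining sets.

Now let $n\le(1-\varepsilon)n_0$. Removing points preserves separability, so we may take $n=\lfloor(1-\varepsilon)n_0\rfloor$. By passing to subsequences, we may assume that the same term always attains the maximum in $n_0$.

Suppose that $n_0=k^{3/2}/\kappa$. Apply Lemma 4, with $\varepsilon/2$ in place of $\varepsilon$, to $T=S\setminus\{1\}$. Here $p=k-2$ and $x=1/k$, so $T$ separates w.h.p.

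Suppose that $n_0=\Gamma k\ln d$. Then $\ln d\ge c\sqrt k$. By (4) and continuity in $x$, there are $x\in(0,1)$ and $a\ge0$ with

$$\mathbb E[-\ln\Phi(a\eta_x)]<\frac x{(1-\varepsilon/2)\Gamma}.$$

Put $t=\lfloor xk\rfloor$, and let $\eta$ be the sum of $k-t-1$ relevant rows divided by $\sqrt{k-t-1}$. From the irrelevant rows form $t$ disjoint groups of size $M=\lfloor(d-k)/t\rfloor$. Then $\ln M\sim\ln d$ and $\ln t=o(\ln M)$.

Let $p$ be the Gaussian measure of $A=\{v:a\eta+v\ge0\}$. Then $-\ln p$ is the sum of the values of $-\ln\Phi$ at the entries of $a\eta$. These terms are independent, their variances are bounded, and their common mean tends to $\mathbb E[-\ln\Phi(a\eta_x)]$. Hence w.h.p.

$$-\ln p\le(1-\varepsilon/3)\,t\ln M.$$

Conditionally on $Z_S$, Lemma 6 yields w.h.p. a choice of one row from each group with $a\eta+V_J\ge0$. The corresponding separator uses at most $k-1$ features. □

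### 4.5 Coincidence of the Two Solutions

**Theorem 4.** *Let $k\to\infty$ and $d\ge2k$, and fix $0<\varepsilon<1/2$. Then*

$$\mathbb P(\text{the SFM succeeds})\to\begin{cases}1&\text{if }n\ge(1+\varepsilon)n^*,\\0&\text{if }n\le(1-\varepsilon)n^*.\end{cases}$$

*In the first case the minimiser is unique w.h.p. If $(1+\varepsilon)\min\{n_0,n_1\}\le n\le(1-\varepsilon)n^*$, then w.h.p. no minimiser of (1) is a sparsest separator, on any support.*

*Proof.* Success means that some minimiser has the correct signs and that no set of fewer than $k$ features separates. So the limits and uniqueness follow from Theorems 2 and 3.

Consider the intermediate range. If $n_1<n_0$, then w.h.p. the minimiser uses $k$ features although fewer suffice. If $n_0<n_1$, then w.h.p. every sparsest separator has the correct signs and no minimiser does. □

Both orders occur. If $\ln d=o(\sqrt k)$, then $n_1=o(n_0)$. The linear programme then finds the relevant features from far fewer points than exact zero-norm minimisation does. For standard Gaussian inputs with $\ln d/\sqrt k\to\infty$, we have $n_0<n_1$.

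In the experiment of [8] with $k=5$, $d=100$ and feature means $\pm0.3$, our formula gives $n_1\approx115$. Although the formula is only asymptotic, this is close to the 100 points reported there as sufficient.

### 4.6 Proof of the Superiority of the SFM

The L1-SVM has no corresponding threshold.

**Theorem 5.** *Let $P$ be the probability that (2) has a minimiser with the correct signs, and let $K=\sup_{t>0}(2\Phi(t)-1)/F(t)<\infty$. For all $n$ and all $2\le k<d$,*

$$P\le K\,\frac{2k-1}{n+1}.$$

*For fixed $k$ and $d$, we have $P=O(n^{-(d-k)})$. Moreover, $P\to0$ as $d-k\to\infty$, uniformly in $n$ and $k$.*

*Proof.* Let $w$ be such a minimiser, and scale its multipliers $u\ge0$ so that $\mathbf 1^{\mathsf T}u=1$. As in Theorem 1, the optimality conditions give

$$Gu=0,\qquad\|Z_Nu\|_\infty\le\xi^{\mathsf T}u/\sqrt k,\qquad w^{\mathsf T}Zu=1.$$

Every $v$ in the polytope $\{v\ge0:\mathbf 1^{\mathsf T}v=1,\ Gv=0\}$ satisfies $(\theta^{\mathsf T}w)\,\xi^{\mathsf T}v=w^{\mathsf T}Zv\ge1$. Hence $u$ minimises $\xi^{\mathsf T}v$ on this polytope. The minimiser is almost surely unique, so it is a vertex and depends only on $Z_S$. A vertex has at most $k$ non-zero entries, which gives $\|u\|\ge k^{-1/2}$. Therefore

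$$P\le\mathbb E\big(2\Phi(s)-1\big)^{d-k},\qquad s=\frac{\xi^{\mathsf T}u}{\sqrt k\,\|u\|}\le\min\Big\{\xi^{\mathsf T}u,\ \frac{\|\xi\|}{\sqrt k}\Big\},\tag{13}$$

where we set $s=0$ if the polytope is empty.

Order the points by their margins $\xi_{(1)}<\dots<\xi_{(n)}$. The reordered columns of $G$ remain independent Gaussian vectors, independent of $\xi$. Extend them to an infinite sequence $G_1,G_2,\dots$, and let $J$ be the first index with $0\in\operatorname{conv}(G_1,\dots,G_J)$. Wendel's theorem [17] states that

$$\mathbb P(J>j)=2^{-(j-1)}\sum_{i=0}^{k-2}\binom{j-1}i.$$

Thus $J-1$ has the law of the number of fair coin tosses needed for $k-1$ heads. In particular, $\mathbb EJ=2k-1$ and all moments of $J$ are finite.

The polytope is non-empty exactly when $J\le n$, and then $s\le\xi_{(J)}$. The variables $F(\xi_{(i)})$ are uniform order statistics. So for $1\le j\le d-k$,

$$P\le K^j\,\mathbb E\big[F(\xi_{(J)})^j;\ J\le n\big]\le K^j\,\frac{\mathbb E[J(J+1)\cdots(J+j-1)]}{(n+1)\cdots(n+j)}.$$

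The choices $j=1$ and $j=d-k$ give the first two claims.

For the last claim, fix $L>1$. If $n\ge Lk$, then $P\le2K/L$. Otherwise (13) gives $\mathbb Es^2\le L\,\mathbb E\xi_1^2$, and so

$$P\le\mathbb E\xi_1^2/L+(2\Phi(L)-1)^{d-k}.$$

Let first $d-k$ and then $L$ tend to infinity. □

Finally, we keep $k$ fixed, as in the experiments of [8] with growing $n$. This also shows that equal relevance of the features cannot simply be dropped from our assumptions.

**Theorem 6.** *Let $k\ge2$ be fixed and $n\to\infty$.*

1. *If $n/\ln d\to\infty$, then the SFM succeeds w.h.p.*
2. *Replace $\theta$ by a fixed unit vector supported on $S$ whose entries there are positive but not all equal. If $d\to\infty$, however slowly, then w.h.p. no minimiser of (1) has the correct signs.*

*Proof.* Order the points as in the previous proof. We first show that, uniformly over all $h$ with $\xi+G^{\mathsf T}h\ge0$,

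$$\|h\|=O_P(1/n)\quad\text{and the largest active index is }O_P(1).\tag{14}$$

Almost surely, $\operatorname{conv}(G_1,\dots,G_J)$ contains a ball about the origin of some radius $\varrho>0$. The law of $(J,\varrho)$ does not depend on $n$. If $J\le n$, then $\varrho\|h\|\le\xi_{(J)}=O_P(1/n)$.

An active index $j$ satisfies $\xi_{(j)}\le\|G_j\|\|h\|$. We have $\sup_j\|G_j\|/\sqrt j=O_P(1)$. We also have $\max_jj/(n\xi_{(j)})=O_P(1)$, by summing $\mathbb P(\xi_{(j)}\le\tau j/n)\le(e\tau\|f\|_\infty)^j$ over $j$. So $\sqrt j=O_P(1)$, which proves (14).

For the first claim, (6) is feasible whenever $J\le n$. By (7) and (14), $\mathcal E$ holds w.h.p. The vector $u-\mathbf 1$ is supported on $k-1$ of the first $O_P(1)$ indices. The corresponding square submatrix of $G$ thus has an inverse of norm $O_P(1)$. Since $G(u-\mathbf 1)=-G\mathbf 1$ has norm $O_P(\sqrt n)$, we obtain $\|u\|=O_P(\sqrt n)$. With $\xi^{\mathsf T}u\ge\xi^{\mathsf T}\mathbf 1$, this gives $n/s^2=O_P(1)$, and (8) tends to one.

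A unit vector that vanishes on a relevant feature misclassifies with probability at least $\Phi(-1)F(k^{-1/2})$. By (5) and a union bound over at most $d^k$ feature sets, w.h.p. no set of size $k$ other than $S$ separates. So the SFM succeeds.

For the second claim, define $B$ and $G$ using the new $\theta$. Then $B^{\mathsf T}\mathbf 1\ne0$, and (14) still holds. Let $\mathcal E'$ be the event that there are a feasible $w$ with the correct signs, a vector $u\ge\mathbf 1$ and a number $\gamma>0$ with

$$Z_Su=\gamma\mathbf 1,\qquad(u-\mathbf 1)^{\mathsf T}Z^{\mathsf T}w=0.$$

This event depends only on $Z_S$. On it, $(u,\gamma)$ is unique. Indeed, these are the multipliers of (1) restricted to $S$, so $n/\gamma$ is the optimal value, and the active columns at a minimiser are linearly independent. By (9), the probability of a minimiser with the correct signs is at most

$$\mathbb E\Big[\mathbb 1_{\mathcal E'}\big(2\Phi(\gamma/\|u\|)-1\big)^{d-k}\Big].$$

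Since $w$ is a positive multiple of some $\theta+Bh$, statement (14) and $\|u\|\ge\sqrt n$ give

$$\gamma\|B^{\mathsf T}\mathbf 1\|=\|Gu\|\le\|G\mathbf 1\|+\|G(u-\mathbf 1)\|=O_P(\|u\|).$$

Hence $\gamma/\|u\|=O_P(1)$, and the expectation tends to zero. □

## 5 Conclusions

For Gaussian data with equally relevant features, we have replaced the necessary condition of Klement and Martinetz by a sharp threshold with explicit constants. It holds for all $d\ge2k$ as $k\to\infty$. Above it, a single linear programme returns a sparsest separator and exactly the relevant features, whereas the L1-SVM fails to do so at every sample size. This proves the superiority suggested in [8], and it corrects the variance predicted there by a factor of three.

Our results concern the first round of each method. Theorem 6 shows that this round need not suffice for the SFM when the features differ in relevance. It remains open how many points the later rounds require in that case, and how often they repair the first round of the method of Weston et al.

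## References

1. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM 36, 929–965 (1989)
2. Candès, E.J., Sur, P.: The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Annals of Statistics 48, 27–42 (2020)
3. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis, pp. 84–106. Springer (1988)
4. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30 (1963)
5. Jacques, L., Laska, J.N., Boufounos, P.T., Baraniuk, R.G.: Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. IEEE Transactions on Information Theory 59, 2082–2102 (2013)
6. Klement, S., Anders, S., Martinetz, T.: The support feature machine: classification with the least number of features and application to neuroimaging data. Neural Computation 25, 1548–1584 (2013)
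7. Klement, S., Martinetz, T.: The support feature machine for classifying with the least number of features. In: ICANN 2010. LNCS, vol. 6353, pp. 88–93. Springer (2010)
8. Klement, S., Martinetz, T.: On the problem of finding the least number of features by L1-norm minimisation. In: ICANN 2011. LNCS, vol. 6791, pp. 315–322. Springer (2011)
9. Nelson, E.: The free Markoff field. Journal of Functional Analysis 12, 211–227 (1973)
10. Neykov, M., Liu, J.S., Cai, T.: $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. arXiv:1511.08102 (2015)
11. Plan, Y., Vershynin, R.: One-bit compressed sensing by linear programming. Communications on Pure and Applied Mathematics 66, 1275–1297 (2013)
12. Scarlett, J., Cevher, V.: Limits on support recovery with probabilistic models: an information-theoretic framework. arXiv:1501.07440 (2015)
13. Stojanovic, S., Donhauser, K., Yang, F.: Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783 (2022)
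14. Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. In: COLT 2015, pp. 1683–1709 (2015)
15. Venkataramanan, R., Tatikonda, S.: The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. arXiv:1401.5272 (2014)
16. Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Transactions on Information Theory 55, 2183–2202 (2009)
17. Wendel, J.G.: A problem in geometric probability. Mathematica Scandinavica 11, 109–111 (1962)
18. Weston, J., Elisseeff, A., Schölkopf, B., Tipping, M.: Use of the zero-norm with linear models and kernel methods. Journal of Machine Learning Research 3, 1439–1461 (2003)
19. Zhao, Y.-B., Xu, C.: 1-bit compressive sensing: reformulation and RRSP-based sign recovery theory. arXiv:1412.5514 (2014)
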